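# MAUVE and the Jensen–Shannon Divergence: Sharp Bounds and a Five-Fourths Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

MAUVE compares a generative model with a target distribution through the area under a whole divergence frontier. We ask how far this area can depart from what a single point of the frontier, the Jensen–Shannon (JS) divergence, predicts. We prove that the JS divergence determines MAUVE up to a factor $\sqrt{2\log 2}\approx1.18$. We also prove that if the JS divergences of two models differ by a factor of at least $\sqrt3/(2\log 2)\approx1.2494$, then MAUVE ranks them in the JS order at every scaling constant. Both constants are optimal.

Below this threshold the scaling constant can reverse rankings, contrary to a claim in the literature. In fact, the score as a function of this constant determines the law of the likelihood ratio, up to exchanging the two distributions, whenever the two KL divergences differ. Finally, we characterize the smooth $f$-divergence frontiers that have a finite ranking threshold. The $\chi^2$ frontier has none.

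## 1 Introduction

MAUVE (Pillutla et al., 2021, 2023) is a widely used score for open-ended text generation. A model $Q$ can misplace mass relative to a target $P$ in two directions, and the divergence frontier of Djolonga et al. (2020) records the trade-off between them. MAUVE exponentiates this curve with a scaling constant $c$ and takes the area underneath.

The reason to use a curve is that it should say more than any one divergence. Experiments suggest otherwise. Pillutla et al. (2023, §7.4.1) report a rank correlation of 1.0 between MAUVE and the mid-point summary of the frontier, which is the JS divergence. They also state, without proof, that $c$ has no effect on the ordering of models (§3.2). Pimentel et al. (2023) find that the JS divergence matches human judgments at least as well as MAUVE.

These observations could reflect the models that were tested, or they could be forced by the definition. We therefore ask: **once the mid-point of the frontier is known, how much freedom does MAUVE have left?**

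### 1.1 Contributions

**Widths of Frontiers (Section 3).** We write MAUVE as the Laplace transform of the width of the region above the frontier. After normalization by the JS divergence $J$, every width lies between two universal ones. The narrowest comes from dropping a small mode. The widest comes from slightly reweighting the target.

**Sharp Comparisons (Section 4).** For two explicit functions $L$ and $U$, we show that
$$L(cJ)\le \mathrm{MAUVE}_c(P,Q)\le U(cJ)\le\sqrt{2\log2}\;L(cJ).$$
We then prove the five-fourths rule: with $\kappa=\sqrt3/(2\log2)<5/4$,
$$\mathrm{JS}(P,Q_2)\ge\kappa\,\mathrm{JS}(P,Q_1)>0\ \Longrightarrow\ \mathrm{MAUVE}_c(P,Q_2)<\mathrm{MAUVE}_c(P,Q_1)\quad\text{for all }c>0.$$
No smaller constant works, even for a single fixed $c$.

**The Scaling Constant (Section 5).** Among models with equal JS divergence, any finite list of rankings can occur at any prescribed values of $c$. If $\mathrm{KL}(P\|Q)\ne\mathrm{KL}(Q\|P)$, the function $c\mapsto\mathrm{MAUVE}_c(P,Q)$ determines all $f$-divergences between $P$ and $Q$, up to exchanging the two. This hypothesis cannot be removed.

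**Other Divergences (Section 6).** A smooth $f$-divergence frontier has a finite ranking threshold if and only if $\int_1^\infty f(v)v^{-3}\,dv<\infty$.

## 2 Background and Setup

Logarithms are natural, and $\ell=\log2$. Let $P\ne Q$ be distributions on an arbitrary measurable space.

**Frontiers and MAUVE.** For $R_\lambda=\lambda P+(1-\lambda)Q$, the frontier is the curve
$$x(\lambda)=\mathrm{KL}(P\|R_\lambda),\qquad y(\lambda)=\mathrm{KL}(Q\|R_\lambda),\qquad 0<\lambda<1 .$$
Let $K$ be the closure of the set of points that dominate some frontier point in both coordinates. MAUVE is the area under the curve $(e^{-cx(\lambda)},e^{-cy(\lambda)})$, completed by the points $(0,1)$ and $(1,0)$. By a change of variables,
$$\mathrm{MAUVE}_c(P,Q)=c^2\iint_K e^{-c(x+y)}\,dx\,dy. \tag{1}$$
The mid-point summary is $J=\mathrm{JS}(P,Q)=\frac12\big(x(\frac12)+y(\frac12)\big)$.

Our results apply in particular to the smoothed histograms produced by vector quantization. They thus constrain the score computed in practice, up to quadrature error.

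**The Likelihood Ratio.** Let $M=(P+Q)/2$, and write $dP=(1+T)\,dM$ and $dQ=(1-T)\,dM$. Expectations are taken under $M$. The law $\mu$ of $T$ is a centered law on $[-1,1]$, and every such law arises. It determines all $f$-divergences and the precision–recall curve. Exchanging $P$ and $Q$ reflects $\mu$ about zero.

We use the functions
$$\psi(v)=\frac{(1+v)\log(1+v)-v}{v^2}=\int_0^1\frac{1-\theta}{1+\theta v}\,d\theta,\qquad \Psi(t)=\psi(t)+\psi(-t)=\sum_{k\ge0}\frac{t^{2k}}{(k+1)(2k+1)}.$$
Then $J=\mathbb E\,j(T)$, where $j(t)=t^2\Psi(t)/2$.

Put $u=2\lambda-1$, so that $dR_\lambda=(1+uT)\,dM$. The linearized cost $I(u)=\lambda x(\lambda)+(1-\lambda)y(\lambda)$ equals $\mathbb E\,\phi_u(T)$, where
$$\phi_u(t)=\lambda(1+t)\log(1+t)+(1-\lambda)(1-t)\log(1-t)-(1+ut)\log(1+ut).$$
It extends continuously to $[-1,1]$ with $I(\pm1)=0$. Since $\mathbb ET=0$, there is a constant $\beta=\beta(P,Q)$ such that
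$$I(u)=J+\beta u-u^2\,\mathbb E[T^2\psi(uT)]. \tag{2}$$

## 3 Widths of Divergence Frontiers

We slice $K$ along the lines on which the integrand in (1) is constant. We first derive a formula for the length of a slice and then find its extreme values.

### 3.1 A Variational Formula

Use the coordinates $S=(x+y)/2$ and $D=(y-x)/2$. Let $w(S)$ be the length, measured in $D$, of the slice of $K$ at level $S$.

**Property 1.** *We have $w(S)=0$ for $S<J$. For $S\ge J$,*
$$w(S)=\inf_{0<a\le1}\frac{S-I(a)}a+\inf_{0<b\le1}\frac{S-I(-b)}b. \tag{3}$$

*Proof.* We claim that $K$ is the intersection of the half-planes $\lambda x+(1-\lambda)y\ge I(2\lambda-1)$ for $\lambda\in[0,1]$. Every frontier point lies in these half-planes, by the standard identity
$$\lambda\mathrm{KL}(P\|R)+(1-\lambda)\mathrm{KL}(Q\|R)=I(2\lambda-1)+\mathrm{KL}(R_\lambda\|R).$$
Conversely, let $(x,y)$ lie in all of them, with $x,y>0$. The sets $\{\lambda:x(\lambda)\le x\}$ and $\{\lambda:y(\lambda)\le y\}$ are closed in $(0,1)$ and cover it. Both are nonempty, since $x(\lambda)\le-\log\lambda$ and $y(\lambda)\le-\log(1-\lambda)$. By connectedness they meet, so $(x,y)\in K$. Taking closures proves the claim.

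In the new coordinates, the half-planes read $S-uD\ge I(u)$. The case $u=0$ gives $S\ge J$. The cases $u=a>0$ and $u=-b<0$ give the upper and lower ends of the slice. By (2), the right side of (3) is nonnegative for $S\ge J$, so it equals the length of the slice. ∎

Define the probability measure $\nu(dt)=j(t)\mu(dt)/J$, which records the likelihood ratios from which the JS divergence comes. For any probability measure $\nu$ on $[-1,1]$, set $W_\nu(s)=0$ for $s<1$, and for $s\geq1$ set
$$W_\nu(s)=\inf_{0<a,b\le1}\Big\{(s-1)\Big(\frac1a+\frac1b\Big)+\int H_t(a,b)\,\nu(dt)\Big\},\qquad H_t(a,b)=2\,\frac{a\psi(at)+b\psi(-bt)}{\Psi(t)}.$$
When we substitute (2) into (3), the terms in $\beta$ cancel and we get $w(Js)=JW_\nu(s)$. Since $dx\,dy=2\,dS\,dD$, equation (1) becomes
$$\mathrm{MAUVE}_c(P,Q)=2z^2\int_0^\infty e^{-2zs}\,W_\nu(s)\,ds,\qquad z=cJ. \tag{4}$$

### 3.2 Two Extremal Shapes

Write $W_0$ and $W_1$ for the widths at $\nu=\delta_0$ and $\nu=\delta_1$. The following inequality is the basis of our comparisons.

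**Theorem 2.** *For every $\nu$ and $s$, we have $W_1(s)\le W_\nu(s)\le W_0(s)$.*

*Proof.* Since $H_0(a,b)=a+b$, the infimum defining $W_0$ can be restricted to $a=b$. The upper bound then follows from
$$H_t(a,a)=2a\,\Psi(at)/\Psi(t)\le2a=H_0(a,a).$$

For the lower bound, fix $1\ge a\ge b>0$ and $t\in[0,1]$. We show that
$$H_t(b,a)\ge H_t(a,b)\ge H_1(a,b). \tag{5}$$
The power series of $v\mapsto v[\psi(-vt)-\psi(vt)]$ has nonnegative coefficients. Comparing its values at $v=a$ and $v=b$ gives the first inequality. For the second, the integral formula for $\psi$ gives
$$\frac{H_t(a,b)}2=b\,\frac{\Psi(bt)}{\Psi(t)}+\frac{a-b}{\Psi(t)}\int_0^1\frac{(1-\theta)\,d\theta}{(1+\theta at)(1+\theta bt)}.$$
The coefficients of $\Psi$ are nonnegative, so $\Psi$ is increasing on $[0,1]$ and $\log\Psi(t)$ is convex in $\log t$. Both terms are therefore nonincreasing in $t$, which proves (5).

Finally, $H_{-t}(a,b)=H_t(b,a)$. Hence (5) gives $H_t(a,b)\ge H_1(a\vee b,a\wedge b)$ for all $t\in[-1,1]$ and all $a,b\in(0,1]$. Integrate against $\nu$ and take the infimum. ∎

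**Explicit Forms.** Direct minimization gives $W_0(s)=4\sqrt{s-1}$ on $[1,2]$ and $W_0(s)=2s$ for $s\ge2$.

For $W_1$, let $r_-\le1\le r_+$ solve $r-1-\log r=\ell(s-1)$. For $s>1$, the minimizers are $a=(r_+-1)\wedge1$ and $b=1-r_-$. This gives
$$W_1(s)=\begin{cases}\ell^{-1}\log(r_+/r_-),&1\le s\le1/\ell,\\[2pt] 2s-r_-/\ell,&s\ge1/\ell.\end{cases} \tag{6}$$

These are the widths of the regions above the curves
$$\Gamma_0(\lambda)=4\big((1-\lambda)^2,\ \lambda^2\big),\qquad \Gamma_1(\lambda)=\tfrac2\ell\big(\lambda-1-\log\lambda,\ \lambda\big).$$
Indeed, along $\Gamma_0$ we have $S=1+u^2$ and $D=2u$. Along $\Gamma_1$, with $r=2\lambda$, we have $\ell(S-1)=r-1-\log r$ and $\ell D=\log r+\text{const}$.

The areas between these curves and the axes are $8/3$ and $2/\ell^2$. Consequently,
$$A_0:=\int_0^\infty(2s-W_0)\,ds=\frac43,\qquad A_1:=\int_0^\infty(2s-W_1)\,ds=\frac1{\ell^2},\qquad \kappa^2=\frac{A_1}{A_0}. \tag{7}$$

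We need one further fact, which is proved in Appendix A.

**Lemma 3.** *The function $W_1^2$ is convex on $[1,\infty)$. It vanishes at $1$ and has right derivative $8/\ell$ there.*

Both shapes are limits of the frontiers of simple models.

**Example 4.** Let $P$ be uniform on $[0,1]$.

(a) *Mode dropping.* Let $Q^{\rm drop}_\varepsilon$ be uniform on $[\varepsilon,1]$. Then $T=1$ with probability $\varepsilon/2$, and $T=-\varepsilon/(2-\varepsilon)$ otherwise. As $\varepsilon\to0$, we have $J\sim\varepsilon\ell/2$ and $\nu\to\delta_1$ weakly.

(b) *Reweighting.* Let $Q^{\rm tilt}_\delta$ have density $1+\delta$ on one half of the interval and $1-\delta$ on the other. Then $|T|\le\delta$, so $\nu\to\delta_0$ as $\delta\to0$. By continuity, $J$ takes every sufficiently small positive value.

The function $H$ is continuous on $[-1,1]\times[0,1]^2$. Hence $W_\nu\to W_1$ uniformly in (a), and $W_\nu\to W_0$ uniformly in (b).

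## 4 Comparing MAUVE with the Jensen–Shannon Divergence

### 4.1 Bounds on the Score

Let $U(z)$ and $L(z)$ be the values of (4) at $W_0$ and $W_1$. Equivalently, they are the integrals (1), with $c=z$, over the regions above $\Gamma_0$ and $\Gamma_1$. Both functions are therefore decreasing. Integrating first in $x$ gives
$$U(z)=e^{-4z}+\sqrt{2\pi z}\,e^{-2z}\operatorname{erf}\big(\sqrt{2z}\big),$$
$$L(z)=e^{-\gamma}+\gamma\int_0^1\lambda^\gamma e^{\gamma(1-2\lambda)}\,d\lambda,\qquad\gamma=2z/\ell.$$

**Theorem 5.** *For all $P\neq Q$ and $c>0$,*
$$L(cJ)\le\mathrm{MAUVE}_c(P,Q)\le U(cJ).$$
*For each $z>0$, the numbers $L(z)$ and $U(z)$ are the infimum and supremum of the score over all $(P,Q,c)$ with $cJ=z$. Moreover,*
$$\sup_{z>0}\frac{U(z)}{L(z)}=\sqrt{2\log2}.$$

*Proof.* The bounds follow from (4) and Theorem 2. They are approached by the two families of Example 4, with $c=z/J$.

Lemma 3 gives $W_1(s)^2\ge8(s-1)/\ell$. Hence $W_0\le\sqrt{2\ell}\,W_1$ on $[1,2]$. For $s\ge2$, (6) shows that $W_0/W_1=(1-r_-/(2\ell s))^{-1}$, which is decreasing. So the inequality holds for all $s$, and $U\le\sqrt{2\ell}\,L$.

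As $s\downarrow1$, we have $W_0(s)/W_1(s)\to\sqrt{2\ell}$. As $z\to\infty$, both Laplace integrals concentrate at $s=1$. Thus $U(z)/L(z)\to\sqrt{2\ell}$. ∎

The bounds are optimal among functions of $cJ$. We do not claim that they are attained when $c$ and $J$ are fixed separately.

### 4.2 Bounds on the Ranking

Theorem 5 alone does not settle rankings, since good models all have scores near one. The next result does.

**Theorem 6 (Five-fourths rule).** *Let $\kappa=\sqrt3/(2\log2)$.*

*(a) If $\mathrm{JS}(P,Q_2)\ge\kappa\,\mathrm{JS}(P,Q_1)>0$, then $\mathrm{MAUVE}_c(P,Q_2)<\mathrm{MAUVE}_c(P,Q_1)$ for every $c>0$.*

*(b) For every $\rho\in(1,\kappa)$ and $c_0>0$, there are $P,Q_1,Q_2$ with $\mathrm{JS}(P,Q_2)=\rho\,\mathrm{JS}(P,Q_1)$ such that MAUVE strictly prefers $Q_2$ at $c=c_0$ and strictly prefers $Q_1$ for all large $c$.*

*Proof.* (a) By Theorem 5 and the monotonicity of $U$, it suffices to show that $U(\kappa z)<L(z)$ for all $z>0$. Put $V(s)=\kappa W_0(s/\kappa)$. Then
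$$L(z)-U(\kappa z)=2z^2\int_0^\infty e^{-2zs}\,(W_1-V)(s)\,ds.$$
By (7), $\int_0^\infty(W_1-V)\,ds=\kappa^2A_0-A_1=0$.

We next show that $W_1-V$ changes sign exactly once.

- On $[0,\kappa]$, we have $V=0\le W_1$. Also $W_1(\kappa)>0$, because $\kappa>1$.
- On $[2\kappa,\infty)$, we have $V=2s>W_1$ by (6).
- On $[\kappa,2\kappa]$, the function $V^2=16\kappa(s-\kappa)$ is affine, so $W_1^2-V^2$ is convex by Lemma 3. It is positive at the left endpoint and negative at the right. It thus has a single zero $s_0$.

It follows that
$$\int_0^\infty e^{-2zs}(W_1-V)\,ds=\int_0^\infty\big(e^{-2zs}-e^{-2zs_0}\big)(W_1-V)\,ds>0.$$

(b) Take $Q_1=Q^{\rm drop}_\varepsilon$ and $Q_2=Q^{\rm tilt}_\delta$, with $\delta\to0$ chosen so that the ratio of JS divergences is $\rho$. For any pair, (4) gives
$$\frac{1-\mathrm{MAUVE}_c}{2c^2J^2}=\int_0^\infty e^{-2cJs}\big(2s-W_\nu(s)\big)\,ds.$$
By Theorem 2, the integrand lies between $0$ and the integrable function $2s-W_1$. Dominated convergence yields, as $\varepsilon\to0$,
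$$\frac{1-\mathrm{MAUVE}_{c_0}(P,Q_2)}{1-\mathrm{MAUVE}_{c_0}(P,Q_1)}\longrightarrow\frac{\rho^2A_0}{A_1}=\frac{\rho^2}{\kappa^2}<1.$$
So $Q_2$ is preferred at $c_0$ when $\varepsilon$ is small.

Fix such an $\varepsilon$ and put $z=c\,\mathrm{JS}(P,Q_1)$. By Theorem 5, the score of $Q_2$ divided by that of $Q_1$ is at most $\sqrt{2\ell}\,U(\rho z)/U(z)$. This tends to zero as $c\to\infty$, since $U(z)\sim\sqrt{2\pi z}\,e^{-2z}$. ∎

The threshold has a simple meaning. Relative to the JS divergence, MAUVE charges more for dropping a mode than for reweighting the target. The surcharge is always under 25%, and it disappears as $c\to\infty$.

## 5 The Role of the Scaling Constant

We now turn to the information that MAUVE carries within these bounds. The complete proofs are in Appendix B. First, no consistency across values of $c$ survives among models with the same JS divergence.

**Proposition 7.** *Let $P$ be uniform on $[0,1]$. Fix distinct $c_1,\dots,c_m>0$ and any $m$ strict orderings of $\{1,\dots,N\}$. There are $Q_1,\dots,Q_N$, all with the same JS divergence from $P$, such that $\mathrm{MAUVE}_{c_l}(P,\cdot)$ induces the $l$-th ordering for every $l$.*

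Second, the dependence on $c$ usually encodes the entire comparison between $P$ and $Q$.

**Theorem 8.** *Let $(P,Q)$ and $(P',Q')$ have likelihood-ratio laws $\mu$ and $\mu'$. Suppose their MAUVE scores agree for all $c$ in a nonempty open interval.*

*(a) If $\mathrm{KL}(P\|Q)\ne\mathrm{KL}(Q\|P)$ in $[0,\infty]$, then $\mu'$ is $\mu$ or its reflection.*

*(b) Without that hypothesis the conclusion fails. There is a continuum of laws, distinct even up to reflection, that have the same score at every $c$.*

*Proof sketch.* The scores determine the width $w$. The width alone does not locate the two ends of a slice. However, if the KL divergences differ, one end reaches a coordinate axis first. From then on, the width traces the other end, and analytic continuation recovers $\mu$. When both ends reach the axes together, the frontier can be sheared without changing any width. The work in (b) is to find a shear that still comes from a pair of distributions. ∎

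Part (a) is a statement about exact scores. It does not assert stable recovery from noisy ones.

## 6 Frontiers of Other $f$-Divergences

Let $f$ be twice continuously differentiable on $(0,\infty)$, with $f''>0$, $f(1)=f'(1)=0$ and $f(0)<\infty$. Following Pillutla et al. (2023), define $\mathrm{MAUVE}_{f,c}$ and the mid-point summary $\mathrm{Mid}_f$ by replacing KL with $D_f$ in Section 2.

Call $\rho$ a *ranking threshold* for $f$ if, for all $P,Q_1,Q_2$ and $c$,
$$\mathrm{Mid}_f(P,Q_2)\ge\rho\,\mathrm{Mid}_f(P,Q_1)\ \Longrightarrow\ \mathrm{MAUVE}_{f,c}(P,Q_2)\le\mathrm{MAUVE}_{f,c}(P,Q_1).$$

**Theorem 9.** *A finite ranking threshold exists if and only if $\int_1^\infty f(v)v^{-3}\,dv<\infty$. If the integral diverges, the implication fails for every $\rho$ at every fixed $c$.*

The proof is in Appendix C. For generators that grow like $v^\alpha$, the condition is $\alpha<2$. The $\chi^2$ frontier just fails it. Its area summary can prefer a model whose mid-point summary is worse by an arbitrarily large factor. The agreement between the two $\chi^2$ summaries reported by Pillutla et al. (2023) therefore depends on the models tested.

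## 7 Related Work

**Frontiers and Their Summaries.** Divergence frontiers (Djolonga et al., 2020) extend the precision–recall curves of Sajjadi et al. (2018). Liu et al. (2021) and Pillutla et al. (2023) study their estimation.

The closest comparison to ours is the inscribed rectangle in Figure 3 of Pillutla et al. (2023), which amounts to $\mathrm{MAUVE}_c\ge e^{-2cJ}$. The half-plane $S\ge J$ gives the elementary upper bound $(1+2cJ)e^{-2cJ}$. The ratio of these two bounds is unbounded, and they imply no ranking threshold. The findings of Pimentel et al. (2023) on MAUVE and the JS divergence are empirical. We know of no earlier sharp comparison between the two.

**Inequalities Between Divergences.** Harremoës and Vajda (2011) and Guntuboyina et al. (2014) give general methods for sharp inequalities between $f$-divergences. These methods rely on linearity in $\mu$, which MAUVE lacks. The series for $\Psi$, and the ratio $\Psi(1)/\Psi(0)=2\log2$, are familiar from Topsøe's (2000) comparison of the JS divergence with triangular discrimination.

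**Extremal Channels.** The function $I$ is the mutual information of the binary-input channel with rows $P$ and $Q$. Inclusion between the regions $K$ is thus the "more capable" order. Geng et al. (2013) show that the binary symmetric and erasure channels are extremal in this order among symmetric channels of a given capacity. Hirche and Shaya (2025) discuss the obstacles for asymmetric channels.

Theorem 2 compares widths rather than regions, and so it covers all pairs. Its extremes are the weak-signal limits of the binary symmetric channel and the Z-channel.

**Recovering a Shape from Its Widths.** The shear in Theorem 8(b) is borrowed from classical mechanics, where the periods of oscillation determine only the width of a potential well (Landau and Lifshitz, 1976, §12).

## 8 Numerical Results

Pillutla et al. (2023, Appendix D.3) tabulate both MAUVE, at $c=5$, and the mid-point summary for eight GPT-2 generators. We evaluate our bounds at their mid-point values. No parameter is fitted.

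| Size | Decoding | Reported $J$ | $L(5J)$ | Reported MAUVE | $U(5J)$ |
|---|---|---|---|---|---|
| small | ancestral | 0.105 | 0.617 | 0.655 | 0.664 |
| small | nucleus | 0.044 | 0.882 | 0.906 | 0.908 |
| medium | ancestral | 0.160 | 0.416 | 0.446 | 0.460 |
| medium | nucleus | 0.035 | 0.918 | 0.936 | 0.938 |
| large | ancestral | 0.052 | 0.848 | 0.878 | 0.879 |
| large | nucleus | 0.030 | 0.936 | 0.952 | 0.953 |
| xl | ancestral | 0.044 | 0.882 | 0.908 | 0.908 |
| xl | nucleus | 0.029 | 0.940 | 0.955 | 0.955 |

Every reported score lies in its interval, and $U(5J)$ predicts it to within 0.015. The intervals are disjoint for 25 of the 28 pairs of generators, so Theorem 5 accounts for most of the observed agreement in ranking. The reported values are rounded averages over five runs, so this is a consistency check and not an exact test.

## 9 Empirical Recommendations

**Report the JS Divergence.** It comes from the same histograms as MAUVE, needs no scaling constant, and confines MAUVE to an explicit interval. Agreement between the two scores should not be counted as independent evidence.

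**Vary $c$ in Close Comparisons.** If two JS divergences differ by 25% or more, the choice of $c$ cannot affect the ranking. Otherwise, the ranking should be checked at several values of $c$.

## Appendix

Appendix A proves Lemma 3. Appendix B proves the results of Section 5. Appendix C proves Theorem 9.

### A Convexity of the Squared Width

*Proof of Lemma 3.* Regard $Y=\ell W_1$ as a function of $h=\ell(s-1)$. Its derivative is
$$Y'=\frac1{(r_+-1)\wedge1}+\frac1{1-r_-},$$
which is continuous for $h>0$. It therefore suffices to prove that $Y^2$ is convex on each of the two ranges in (6).

**Case 1: $h\le1-\ell$.** Put $\theta=Y/2$. Then $r_+-r_-=\log(r_+/r_-)=2\theta$, so $r_\pm=\theta e^{\pm\theta}/\sinh\theta$. Averaging the two equations $h=r_\pm-1-\log r_\pm$ gives
$$h=\theta\coth\theta-1+\log\frac{\sinh\theta}\theta=\sum_{k\ge1}\Big[\frac{2\theta^2}{\theta^2+k^2\pi^2}+\log\Big(1+\frac{\theta^2}{k^2\pi^2}\Big)\Big].$$
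This is increasing and concave in $\theta^2$, with slope $1/2$ at zero. Hence $Y^2=4\theta^2$ is convex in $h$, with slope $8$ at zero. The slope of $W_1^2$ at $s=1$ is thus $8/\ell$.

**Case 2: $h\ge1-\ell$.** Write $r=r_-$. Since $\ell-\frac12<1-\ell$, we have $r<\frac12$. Also,
$$Y=r+2\log\frac2{er},\qquad Y'=\frac{2-r}{1-r},\qquad Y''=-\frac r{(1-r)^3}.$$
So $(Y^2)''$ has the sign of $(2-r)^2(1-r)-rY$. The first term is at least $9/8$. The second satisfies
$$rY=r^2+2r\log\frac2{er}\le\frac14+\frac4{e^2}<1.$$
Hence $(Y^2)''>0$. ∎

### B Proofs for the Scaling Constant

For $|u|<1$, define
$$\sigma(u)=I(u)-uI'(u)=J-\mathbb E\log(1+uT),\qquad F(u)=\mathbb E\frac{T^2}{1+uT}>0.$$
Both functions are real-analytic, and $\sigma'(u)=uF(u)$. Moreover, $\sigma(u)=(x(\lambda)+y(\lambda))/2$. Its limits at $u=1$ and $u=-1$ are therefore
$$S_+=\tfrac12\mathrm{KL}(Q\|P),\qquad S_-=\tfrac12\mathrm{KL}(P\|Q).$$

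The derivative of $(S-I(a))/a$ in $a$ is $(\sigma(a)-S)/a^2$. For $S>J$, the first infimum in (3) thus has a unique minimizer $a(S)$. It solves $\sigma(a)=S$ when $S<S_+$, and it equals $1$ otherwise. Likewise, $b(S)$ solves $\sigma(-b)=S$ when $S<S_-$, and it equals $1$ otherwise. By the envelope theorem,
$$w'(S)=\frac1{a(S)}+\frac1{b(S)}. \tag{8}$$

#### B.1 Proof of Proposition 7

Let $\mu$ be uniform on $[-\frac12,\frac12]$. Let $\eta$ be a bounded function on this interval that is orthogonal to $1$, $t$ and $j$. For small $\varepsilon$, the measure $\mu_\varepsilon=(1+\varepsilon\eta)\mu$ is a centered law with the same $J$.

This law is realized with $P$ uniform on $[0,1]$. Indeed, let $\tau$ be the quantile function of $(1+t)\mu_\varepsilon(dt)$, and give $Q$ the density $(1-\tau)/(1+\tau)$.

The linearized cost of $\mu_\varepsilon$ is $I+\varepsilon\dot I$, where $\dot I(u)=\int\phi_u\eta\,dt$ is smooth and vanishes at $u=0,\pm1$. In particular, $\dot I(u)/u$ is bounded, so the width changes by $O(\varepsilon)$ uniformly in $S$. By the envelope theorem, its derivative at $\varepsilon=0$ is
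$$-\dot I(a(S))/a(S)-\dot I(-b(S))/b(S).$$
Dominated convergence and the substitution $S=\sigma(u)$ give
$$\frac d{d\varepsilon}\mathrm{MAUVE}_c\Big|_{\varepsilon=0}=-2c^2\int g_c\,\eta\,dt,\qquad g_c(t)=\int_{-1}^1e^{-2c\sigma(u)}F(u)\,\phi_u(t)\,du.$$

We claim that $1,t,j,g_{c_1},\dots,g_{c_m}$ are linearly independent. Suppose that $\alpha_0j+\sum_l\alpha_lg_{c_l}$ is affine. We have $j=\phi_0$ and
$$\phi_u''(t)=\frac{1-u^2}{(1-t^2)(1+ut)}.$$
Differentiating twice therefore gives, for all $|t|<\frac12$,
$$\alpha_0+\int_{-1}^1\frac{(1-u^2)k(u)}{1+ut}\,du=0,\qquad k=F\sum_l\alpha_le^{-2c_l\sigma}.$$
Expanding in $t$ shows that all moments of the signed measure $\alpha_0\delta_0+(1-u^2)k(u)\,du$ vanish. So $\alpha_0=0$ and $k=0$. Since $\sigma$ ranges over an interval, every $\alpha_l$ is zero. This proves the claim.

We can thus choose $\eta_i$ orthogonal to $1,t,j$ such that $\int g_{c_l}\eta_i\,dt$ is the rank of $i$ in the $l$-th ordering, for every $l$. For a sufficiently small common $\varepsilon>0$, the resulting models have the required orderings. ∎

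#### B.2 Proof of Theorem 8(a)

The score equals $2c^2\int_0^\infty e^{-2cS}w(S)\,dS$, which is analytic in $c>0$. Uniqueness of Laplace transforms shows that the two pairs have the same continuous function $w$. They then also have the same $J=\inf\{S:w(S)>0\}$.

Exchanging $P$ and $Q$ if necessary, assume $S_+<S_-$. The function $1/b$ is analytic on $(J,S_-)$. The function $1/a$ is analytic and nonconstant on $(J,S_+)$, and it is constant afterwards. By (8), $S_+$ is the first point beyond $J$ at which $w$ is not analytic, and $w'>2$ just after it.

A pair with equal KL divergences cannot have this width. Its width is either analytic on $(J,\infty)$ or has slope $2$ after its only singularity. So $(P',Q')$ also has unequal KL divergences. After a possible exchange, the smaller of its two limits is the same $S_+$.

Just to the right of $S_+$, both pairs satisfy $1/b(S)=w'(S)-1$. Hence
$$\int\log(1-bt)\,\mu(dt)=\int\log(1-bt)\,\mu'(dt)$$
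for all $b$ in an interval. By analyticity, this holds for all $|b|<1$. The two laws have the same moments and are therefore equal. ∎

#### B.3 Proof of Theorem 8(b)

For small real $\varepsilon$, set
$$\Phi_\varepsilon(\omega)=\frac2{5\omega}+\varepsilon\omega^2(4\omega^2-1),\qquad Z_\varepsilon(\omega)=(1+\omega^2)\Phi_\varepsilon(\omega).$$
We construct a centered law $\mu_\varepsilon$, supported in $(-1,1)$, such that
$$-\int\log\Big(1-\frac t{Z_\varepsilon(\omega)}\Big)\mu_\varepsilon(dt)=\log(1+\omega^2)\qquad\text{for real }0<|\omega|\le\tfrac12. \tag{9}$$

**Construction.** In polar coordinates,
$$\frac{\operatorname{Im}Z_\varepsilon(re^{i\theta})}{\sin\theta}=\frac25\Big(r-\frac1r\Big)+\varepsilon\,p(r,\cos\theta)$$
for a fixed polynomial $p$. By the implicit function theorem, this vanishes on a closed curve that is $C^1$-close to the unit circle and symmetric about the real axis. It is negative in the region $\Omega$ enclosed by the curve.

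The function $Z_\varepsilon$ has one simple pole in $\Omega$ and is real on $\partial\Omega$. By the argument principle, it takes each nonreal value exactly once in $\Omega$. It therefore maps the lower half of $\Omega$ conformally onto the upper half-plane, and it extends to a homeomorphism of the boundaries. The lower arc is mapped to an interval close to $[-\frac45,\frac45]$.

For small $\varepsilon$, the function $\Phi_\varepsilon$ has no zeros in $\overline\Omega$. On the lower half of $\Omega$, its argument is bounded and harmonic. The argument equals $0$ on the positive real segment and $\pi$ on the negative one. Along the arc it is $C^1$-close to $-\theta$, and hence monotone.

As a function of $\zeta=Z_\varepsilon(\omega)$, the argument thus has boundary values $\pi\mu_\varepsilon((t,\infty))$ for a probability measure $\mu_\varepsilon$ on the image of the arc. The bounded harmonic function $\operatorname{Im}\int\log(\zeta-t)\,\mu_\varepsilon(dt)$ has the same boundary values. It follows that
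$$\log\Phi_\varepsilon(\omega)-\int\log(\zeta-t)\,\mu_\varepsilon(dt)$$
is constant. The constant is zero, because $\Phi_\varepsilon/\zeta\to1$ as $\omega\to0$. This proves (9). The right side of (9) is $O(\zeta^{-2})$, so $\mu_\varepsilon$ is centered.

**Equality of the scores.** Note that $Z_\varepsilon(\pm\frac12)=\pm1$. At the level $S=J+\log(1+\omega^2)$ with $0<\omega\le\frac12$, equations (8) and (9) give
$$w'(S)=Z_\varepsilon(\omega)-Z_\varepsilon(-\omega)=\tfrac45(\omega+1/\omega).$$
At higher levels, $w'=2$. Thus $w'$, as a function of $S-J$, does not depend on $\varepsilon$.

Since $w(J)=0$ and $w(S)=2S$ for large $S$, we have $2J=\int_J^\infty(w'-2)\,dS$. So $J$ does not depend on $\varepsilon$ either. All the laws $\mu_\varepsilon$ have the same width, and hence the same scores.

Finally, (9) recovers $Z_\varepsilon$ from $\mu_\varepsilon$, and reflection replaces $\varepsilon$ by $-\varepsilon$. The laws with small $\varepsilon\ge0$ are therefore distinct up to reflection. ∎

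### C Proof of Theorem 9

Here $x(\lambda)$, $y(\lambda)$ and $K$ refer to the $f$-divergence frontier, for which (1) still holds. By convexity, $x$ is nonincreasing and $y$ is nondecreasing. Implied constants depend only on $f$.

Let $f^*(\lambda)=\lambda f(1/\lambda)$, which is nonincreasing on $(0,1]$. The integral in the theorem equals $\int_0^1f^*$. Put $\Delta=\mathbb ET^2$. Since $f(v)\asymp(v-1)^2$ on $[0,3]$, we have
$$x(\tfrac12)\asymp y(\tfrac12)\asymp\mathrm{Mid}_f\asymp\Delta.$$

**Sufficiency.** Let $\lambda\le\frac12$, and write $p=1+T$, $q=1-T$ and $r=\lambda p+(1-\lambda)q$. We have $q/r\le2$, $|q-r|=2\lambda|T|$ and $r\ge2\lambda$. Hence $y(\lambda)=\mathbb E[rf(q/r)]\lesssim\lambda\Delta$.

To bound $x(\lambda)=\mathbb E[rf(p/r)]$, we split the expectation in two.

- On $\{T\le\frac12\}$, we have $r\ge\frac12$ and $p/r\le3$. This part is $\lesssim\Delta$.
- The event $\{T>\frac12\}$ has probability at most $4\Delta$. On it, $\lambda\le r/p\le1$, so $rf(p/r)=pf^*(r/p)\le2f^*(\lambda)$.

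Thus $x(\lambda)\lesssim\Delta f^*(\lambda)$. The symmetric bounds hold for $\lambda\ge\frac12$.

If $\int_0^1f^*<\infty$, these bounds place the complement of $K$ in the quadrant inside $\Delta\cdot B$, for a fixed set $B$ of finite area $|B|$. Also, $K$ contains every point that dominates $(x(\frac12),y(\frac12))$. By monotonicity, $K$ avoids a square $[0,C_0\Delta)^2$ with $C_0>0$. With $z=c\Delta$, we obtain
$$(1-e^{-C_0z})^2\le1-\mathrm{MAUVE}_{f,c}\le\min\{|B|z^2,\ 1-e^{-C_1z}\}.$$
The quantity $(1-e^{-v})^2$ is at least $v^2/4$ for $v\le1$, and at least $1-e^{-v/4}$ for $v\ge1$. So if $C_0\rho\ge\max\{2|B|^{1/2},4C_1\}$, the lower bound at $\rho z$ is at least the upper bound at $z$, for every $z$. Since $\mathrm{Mid}_f\asymp\Delta$, a finite threshold exists.

**Necessity.** Suppose $\int_0^1f^*=\infty$, and fix $c$ and $\rho$. For $Q^{\rm drop}_\varepsilon$, we have $\mathrm{Mid}_f\asymp\varepsilon$. The event $\{T=1\}$ alone gives
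$$x(\lambda)\ge\varepsilon f^*(\lambda),\qquad y(\lambda)\ge\varepsilon\lambda f(0).$$
The complement of $K$ thus contains $\varepsilon B'$, where
$$B'=\{(x,y):0<y<f(0),\ 0<x<f^*(y/f(0))\}$$
has infinite area. By (1) and monotone convergence, $(1-\mathrm{MAUVE}_{f,c})/\varepsilon^2\to\infty$.

Now choose $Q^{\rm tilt}_\delta$, with $\delta\le\frac12$, whose mid-point summary is $\rho$ times as large. Here $p/r\le3$ and $q/r\le3$ for all $\lambda$, so both coordinates of the frontier are $\lesssim\Delta$. Moreover, $x\to0$ at one end of the frontier and $y\to0$ at the other. The complement of $K$ therefore lies in a square of side $O(\rho\varepsilon)$, and $1-\mathrm{MAUVE}_{f,c}=O(c^2\rho^2\varepsilon^2)$. For small $\varepsilon$, this model has the strictly larger score. ∎

## References

J. Djolonga, M. Lucic, M. Cuturi, O. Bachem, O. Bousquet, and S. Gelly. Precision-recall curves using information divergence frontiers. *AISTATS*, 2020.

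Y. Geng, C. Nair, S. Shamai, and Z. V. Wang. On broadcast channels with binary inputs and symmetric outputs. *IEEE Transactions on Information Theory*, 59(11), 2013.

A. Guntuboyina, S. Saha, and G. Schiebinger. Sharp inequalities for $f$-divergences. *IEEE Transactions on Information Theory*, 60(1), 2014.

P. Harremoës and I. Vajda. On pairs of $f$-divergences and their joint range. *IEEE Transactions on Information Theory*, 57(6), 2011.

C. Hirche and O. Shaya. Partial orders and contraction for BISO channels. arXiv:2504.16726, 2025.

L. D. Landau and E. M. Lifshitz. *Mechanics*. Pergamon, third edition, 1976.

L. Liu, K. Pillutla, S. Welleck, S. Oh, Y. Choi, and Z. Harchaoui. Divergence frontiers for generative models: Sample complexity, quantization effects, and frontier integrals. *NeurIPS*, 2021.

K. Pillutla, S. Swayamdipta, R. Zellers, J. Thickstun, S. Welleck, Y. Choi, and Z. Harchaoui. MAUVE: Measuring the gap between neural text and human text using divergence frontiers. *NeurIPS*, 2021.

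K. Pillutla, L. Liu, J. Thickstun, S. Welleck, S. Swayamdipta, R. Zellers, S. Oh, Y. Choi, and Z. Harchaoui. MAUVE scores for generative models: Theory and practice. *Journal of Machine Learning Research*, 24, 2023.

T. Pimentel, C. Meister, and R. Cotterell. On the usefulness of embeddings, clusters and strings for text generator evaluation. *ICLR*, 2023.

M. S. M. Sajjadi, O. Bachem, M. Lucic, O. Bousquet, and S. Gelly. Assessing generative models via precision and recall. *NeurIPS*, 2018.

F. Topsøe. Some inequalities for information divergence and related measures of discrimination. *IEEE Transactions on Information Theory*, 46(4), 2000.
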